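# ON ENTROPY ESTIMATION FOR DENSITIES WITH MANY COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much each component of a density costs in entropy estimation. Consider mixtures of $k$ log-concave densities with modes in $[0,1]$, the mixture being bounded by $M\geqslant2$ and having second moment at most 2. For a sample of size $n$, put $\Lambda=\log(Mn/k)$. If $k\to\infty$ and $k=o(n)$, the maximal bias of the centered $m$-spacing estimator, with $m$ fixed, is equivalent to $mk\Lambda/n$. If $n^{1/2+\delta}\leqslant k=o(n\log n)$ and $\Lambda/\log\log n\to\infty$, the minimax root mean square error is equivalent to $k\Lambda/(2n\log k)$, and it is multiplied by $\pi/2$ when $k$ is known only up to a factor of 8. For mixtures of unimodal densities the minimax error has the same order.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $p$ on the line. We write $P$ for their law and $F$ for their distribution function. A standard estimator of the entropy $H(p)=-\int p\log p$ is the centered $m$-spacing estimator

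$$
\widehat H_m=\frac1n\sum_{i=1}^{n-m}\log\frac{n\Delta_i}{m}-\Psi(m)+\log m,\qquad \Delta_i=X_{(i+m)}-X_{(i)},
$$

where $m$ is fixed and $\Psi$ is the digamma function. El Haje Hussein and Golubev [5] showed that $\sqrt n[\widehat H_m-H(p)]$ keeps its Gaussian limit for many densities that vanish or have unbounded support. One of their hypotheses is that the set on which $p$ is regular at the scale of the spacings has a bounded number of connected components.

This hypothesis raises a quantitative question. If the number of pieces of the density grows with $n$, how much error does each piece cause, and how much of this error can be avoided?

We count pieces as mixture components. Let $\mathcal U_{k,M}$ be the class of densities such that

- $p=p_1+\dots+p_k$, where $p_j\geqslant0$ is nondecreasing on $(-\infty,x_j]$ and nonincreasing on $[x_j,\infty)$ for some $x_j\in[0,1]$;
- $p\leqslant M$ and $\int x^2p(x)\,dx\leqslant2$.

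We call the points $x_j$ *modes*. Let $\mathcal L_{k,M}$ be the subclass in which all $p_j$ are log-concave. The components may overlap or be zero, and their weights, shapes, positions and widths are unknown. The parameters $k$ and $M\geqslant2$ may depend on $n$. Denote

$$
\mathcal R(\widetilde H,\mathcal P)=\sup_{p\in\mathcal P}\mathbf E^{1/2}[\widetilde H-H(p)]^2,\qquad \Lambda=\log\frac{Mn}{k},\qquad \rho_n(k)=\frac{k\log(Mn/k)}{2n\log k}.
$$

Our starting point is a representation of spacings by sliding windows. Let $N(x,r)$ be the number of observations in $W(x,r)=[x-r/2,x+r/2]$. Then $\min\{N(x,r),m\}$ counts the points $X_{(i)}$ in the window for which either $i>n-m$ or $X_{(i+m)}$ is outside the window. Hence

$$
S(r)\stackrel{\rm def}{=}\sum_{i=1}^{n-m}\min\{\Delta_i,r\}=\int\min\{N(x,r),m\}\,dx-mr,\tag{1}
$$

and direct integration gives

$$
\sum_{i=1}^{n-m}(1+\log\Delta_i)=\int_0^\infty\big[S(r)-(n-m)r\mathbf 1\{r\leqslant1\}\big]\frac{dr}{r^2}.\tag{2}
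$$

Let us first argue heuristically. By (1) and (2), a narrow isolated component holding $N$ observations adds $\min\{N,m\}/n$ to the estimator for each unit of $\log r$. The relevant scales run from $1/(Mn)$ to $1/k$, which suggests a bias as large as $mk\Lambda/n$.

We may replace $\min\{N,m\}$ by another weight $h(N)$ with $h(0)=0$ and $h(1)=1$. If $N$ is Poisson with mean $\lambda$, the cost of a component becomes $f(\lambda)=\mathbf Eh(N)$, where $f(0)=0$ and $f'(0)=1$. The choice $f(\lambda)=2\tau^{-2}(1-\cos\tau\sqrt\lambda)$ keeps this cost in $[0,4/\tau^2]$, but it requires weights of size $\exp(\tau^2/8)$. If only $k$ clusters receive such weights, their noise is tolerable up to $\tau^2\approx4\log k$. Subtracting the midpoint of the range of the bias then leaves the error $\rho_n(k)$.

Two difficulties must be overcome:

- there are $n$ observations, possibly far more than $k$, so large weights have to be kept away from almost all of them;
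- the entropy of a mixture is not a sum over components, so edges, tails and overlaps must be shown to cost much less than $\Lambda/(n\log k)$ per component.

We handle the first by counting a window only when its surroundings are empty. For the second we use balls in the metric $|F(x)-F(y)|$ and a second-order expansion on these balls. Both devices are adapted from [5].

Limit theorems for spacing and nearest neighbor entropy estimators under regularity conditions can be found in [7, 5, 4, 1]. The restriction on components in [5] was pointed out in [4], where some fixed densities with infinitely many zeros are covered. The minimax order over Lipschitz balls was found in [8], and nearest neighbor estimators over Hölder balls were studied in [9]. For Gaussian location mixtures, a root-$n$ consistent estimator is given in [6]. These results do not give the risk for a growing number of components with unrelated widths.

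The gain of a logarithm in the sample size is well known for distributions on $k$ symbols, where the corresponding term of the risk has order $k/(n\log k)$ [14, 15, 10]. It also appears in [8]. We follow the general plan of [15, 10], which goes back to [12, 3]: an approximation problem yields the estimator, and its dual yields a pair of priors. Complex analysis was applied to such dual problems in [13], and the constraint that an unknown $k$ puts on the approximation is discussed in [15, Remark 3]. The extremal role of the cosine is that of Bernstein's inequality [2].

The aim of this paper is to find the exact asymptotics of the risk of $\widehat H_m$ and of the minimax risk over $\mathcal L_{k,M}$. The minimax results, collected in Theorem 4, assume that for some fixed $\delta>0$

$$
n^{1/2+\delta}\leqslant k=o(n\log n),\qquad \Lambda/\log\log n\to\infty.\tag{3}
$$

We do not determine the minimax risk for smaller $k$, and over $\mathcal U_{k,M}$ we find only its order.

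Throughout, $C$ and the constants in $O(\cdot)$ may depend on $m$, $\delta$ and an auxiliary parameter $\varepsilon$, but not on $n,k,M,p$. For $p\in\mathcal U_{k,M}$ we have $-\log M\leqslant H(p)\leqslant C$ and, by the Cauchy–Schwarz inequality, $\int\sqrt p\leqslant\sqrt{3\pi}$.

## 2. Maximal bias of the m-spacing entropy estimator

**Theorem 1.** *For $n>m$ and $p\in\mathcal U_{k,M}$,*

$$
-C\log n\leqslant n[\mathbf E\widehat H_m-H(p)]\leqslant mk(\Lambda_++3)+C\log n.\tag{4}
$$

*Let $\mathcal P$ be $\mathcal U_{k,M}$ or $\mathcal L_{k,M}$. If $k\to\infty$ and $k=o(n)$, the maximal bias over $\mathcal P$ is $(1+o(1))mk\Lambda/n$. If in addition $k\geqslant n^{1/2+\delta}$, then*

$$
\mathcal R(\widehat H_m,\mathcal P)=(1+o(1))\frac{mk\Lambda}{n}.
$$

We need a simple geometric fact. Denote by $p_r^+(x)$ and $p_r^-(x)$ the supremum and the infimum of $p$ over $W(x,r)$.

**Lemma 1.** *Let $v$ be nondecreasing, concave and Lipschitz on $[0,\infty)$, with $v(0)=0$. For $p\in\mathcal U_{k,M}$,*

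$$
\int[v(p_r^+)-v(p)]\leqslant v(M)\min\{kr,1+r\},\qquad \int[v(p)-v(p_r^-)]\leqslant v(M)\min\{kr,1+2r\}.
$$

**Proof.** For $0\leqslant a_j\leqslant b_j$, concavity gives $v(\sum b_j)-v(\sum a_j)\leqslant\sum[v(b_j)-v(a_j)]$. Thus the bounds with $kr$ reduce to the case of one component. Its upper level sets are intervals, and passing to the supremum or the infimum changes their lengths by at most $r$.

Next, $p$ is monotone on each side of $[0,1]$. So the integral of $v(p_r^+)$ outside $[-r/2,1+r/2]$ equals that of $v(p)$ outside $[0,1]$. The integral of $v(p_r^-)$ over the same set equals that of $v(p)$ outside $[-r,1+r]$. This gives the other two bounds. □

Splitting the integral at $1/A$ and $1/k$, we also have

$$
\int_0^1\min\{1,Ar\}\min\{kr,1+r\}\frac{dr}{r^2}\leqslant k\Big[\log_+\frac Ak+3\Big].\tag{5}
$$

**Proof of Theorem 1.** Put $f_m(t)=\mathbf E\min\{\mathrm{Bin}(n,t),m\}$ for $t\leqslant1$ and $f_m(t)=m$ for $t>1$. Since $f_m'(t)=n\mathbf P\{\mathrm{Bin}(n-1,t)<m\}$ on $[0,1]$, this function is nondecreasing and concave, and $f_m(t)\leqslant\min\{m,nt\}$. Define

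$$
B(r)=\frac1r\int\big[f_m(P(W(x,r)))-f_m(rp(x))\big]dx.
$$

The Jensen inequality and Lemma 1 yield

$$
0\leqslant rB(r)\leqslant m\min\{1,nMr\}\min\{kr,1+r\}.\tag{6}
$$

By (1), $\mathbf ES(r)=\int f_m(rp)+r[B(r)-m]$. We insert this in (2) and substitute $t=rp(x)$ in the first term. The result is

$$
\mathbf E\sum_{i=1}^{n-m}(1+\log\Delta_i)=nH(p)+c_n+\int_0^1B(r)\frac{dr}r+\int_1^\infty[B(r)-m]\frac{dr}r,
$$

where $c_n=\int_0^\infty[f_m(t)-nt\mathbf 1\{t\leqslant1\}]t^{-2}dt$ does not depend on $p$.

Since $\mathbf ES(r)\geqslant0$ and $\int f_m(rp)\leqslant C\sqrt{nr}$, we get from (6)

$$
-\min\{m,C\sqrt{n/r}\}\leqslant B(r)-m\leqslant m/r.
$$

So the integral over $r>1$ is $O(\log n)$. To identify the constant term, take the uniform density on $[0,1]$. In this case $\mathbf E\log\Delta_i=\Psi(m)-\Psi(n+1)$, whence $\mathbf E\widehat H_m=O(1/n)$, while $\int_0^1B(r)\,dr/r=O(\log n)$ by (5) and (6). Consequently, for all $p\in\mathcal U_{k,M}$,

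$$
n[\mathbf E\widehat H_m-H(p)]=\int_0^1B(r)\frac{dr}r+O(\log n).
$$

Now (4) follows from (5) and (6).

Suppose that $k\to\infty$ and $k=o(n)$. Then $\Lambda\to\infty$ and $\log n=o(k\Lambda)$. Let $p=M$ on the intervals $[j/k,j/k+w]$, $0\leqslant j<k$, where $w=1/(kM)$, and let $p=0$ elsewhere. A window of length $r<1/(2k)$ meets at most one of these intervals. With $\bar f(t)=\int_0^1f_m(ut)\,du$ we find

$$
\frac{rB(r)}k=\begin{cases}r[2\bar f(rM)-f_m(rM)],&r\leqslant w,\\ (r-w)f_m(1/k)+2w\bar f(1/k)-wf_m(rM),&r>w.\end{cases}
$$

In both cases $B(r)\geqslant k[2\bar f(\min\{rM,1/k\})-m]$. As $\bar f(t)\to m$ when $nt\to\infty$, we have $B(r)\geqslant(1-o(1))mk$ uniformly for $\Lambda/(nM)<r<1/(2k)$. Hence the upper bound in (4) is asymptotically attained.

It remains to bound the variance. By (1), moving one observation changes $S(r)/r$ by at most 1. Moreover, $S(r)/r=n-m$ unless two observations are within distance $r$, which has probability at most $n^2Mr$. With the Efron–Stein inequality this gives $\mathbf{Var}[S(r)/r]\leqslant\min\{n,n^4Mr\}$. The part of (2) with $r>1$ lies between 0 and $m[X_{(n)}-X_{(1)}]$, so its second moment is $O(n)$. By the Minkowski inequality,

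$$
\mathbf{Var}^{1/2}\widehat H_m\leqslant C\log(Mn)/\sqrt n=C(\Lambda+\log k)/\sqrt n,
$$

which is $o(k\Lambda/n)$ for $k\geqslant n^{1/2+\delta}$. □

## 3. Reducing the bias by isolated clusters

From now on we assume (3). In this section the observations form a Poisson process with intensity $np$. We return to a fixed sample size in Theorem 2.

Fix $\varepsilon\in(0,1/10)$ and $a\in\{0,1/2\}$, and consider the entire functions

$$
\varphi_0(z)=2(1-\cos\sqrt z),\qquad \varphi_{1/2}(z)=-\pi\cos\sqrt{z+\pi^2/4},\qquad \chi(z)=\Big[\frac{\sin(z/4)}{z/4}\Big]^4.
$$

Put $\varphi(z)=\varphi_a(z)\chi(\varepsilon\sqrt z)$. Then $\varphi(0)=0$, $\varphi'(0)=1$ and

$$
|\varphi(z)|\leqslant\frac{Cz}{(1+z)^3},\qquad|\varphi'(z)|\leqslant\frac C{(1+z)^2},\qquad z\geqslant0.\tag{7}
$$

Let

$$
\tau=2(1-\varepsilon)\sqrt{\log k},\qquad f(\lambda)=\frac{\varphi(\tau^2\lambda)}{\tau^2},\qquad h(j)=\frac{d^j}{d\lambda^j}\big[e^\lambda f(\lambda)\big]\Big|_{\lambda=0}.
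$$

Thus $h(0)=0$, $h(1)=1$, and $\mathbf Eh(N)=f(\lambda)$ when $N$ is Poisson with mean $\lambda$. Finally, let $R=2e^{8/\delta}-1$ and $f_*(s)=f(s)e^{-(R-1)s}$. Our estimator is

$$
\widetilde H_a=\frac1n\int_0^1\!\!\int[G(x,r)-N(x,r)]\frac{dx\,dr}{r^2}+\log n-c_*,
$$

where

$$
G(x,r)=h(N(x,r))\mathbf 1\{N(x,Rr)=N(x,r)\},\qquad c_*=\int_0^\infty\frac{f_*(s)-s\mathbf 1\{s\leqslant1\}}{s^2}ds.
$$

Note that $G(x,r)=N(x,r)$ unless $W(x,Rr)$ contains at least two points.

The properties of this estimator are described by the next lemma.

**Lemma 2.** *Uniformly in $k\leqslant l\leqslant8k$ and $p\in\mathcal U_{l,M}$,*

$$
\mathbf{Var}^{1/2}\widetilde H_a=o(\rho_n(k)),\qquad|\mathbf E\widetilde H_a-H(p)|\leqslant C\rho_n(k).\tag{8}
$$

*Uniformly in $k\leqslant l\leqslant8k$ and $p\in\mathcal L_{l,M}$,*

$$
\min_{z\geqslant0}\varphi_a(z)-o(1)\leqslant\frac{n\tau^2}{l\Lambda}\big[\mathbf E\widetilde H_a-H(p)\big]\leqslant\max_{z\geqslant0}\varphi_a(z)+o(1).\tag{9}
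$$

The upper bounds for the risk are easy consequences.

**Theorem 2.** *Under (3), each of the following bounds is achieved by some estimator $\widetilde H$ based on $X_1,\dots,X_n$:*

$$
\mathcal R(\widetilde H,\mathcal U_{k,M})\leqslant C\rho_n(k),\qquad \frac{\mathcal R(\widetilde H,\mathcal L_{k,M})}{\rho_n(k)}\leqslant1+o(1),\qquad \max_{k\leqslant l\leqslant8k}\frac{\mathcal R(\widetilde H,\mathcal L_{l,M})}{\rho_n(l)}\leqslant\frac\pi2+o(1).
$$

**Proof.** In the Poisson model the first bound is (8). The ranges of $\varphi_0$ and $\varphi_{1/2}$ on $[0,\infty)$ are $[0,4]$ and $[-\pi,\pi]$. So $\widetilde H_0-2k\Lambda/(n\tau^2)$ and $\widetilde H_{1/2}$ satisfy the other two bounds up to the factor $(1-\varepsilon)^{-2}$. It suffices to let $\varepsilon\to0$ slowly enough.

For a fixed sample size, draw an independent Poisson variable $n'$ with mean $n-n^{2/3}$. Use the first $n'$ observations if $n'\leqslant n$, and report 0 otherwise. The latter event has probability at most $\exp(-n^{1/3}/C)$, and $|H(p)|\leqslant C\Lambda$, so its contribution is negligible. Averaging over $n'$ removes the randomization. □

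### 3.1. Auxiliary lemmas

Let $p\in\mathcal L_{k,M}$. We show that $p$ is almost flat on most windows of a given probability $t$. Denote

$$
u_j(x)=\min\Big\{\int_{-\infty}^xp_j,\int_x^\infty p_j\Big\},\qquad \mathbb B_t(x)=\{y:|F(y)-F(x)|\leqslant t\},
$$

$$
q_t=\sum_jp_j\mathbf 1\{u_j<101t\},\qquad \beta_t(x)=\frac1t\int_{\mathbb B_t(x)}q_t.
$$

Since $P(\mathbb B_t(y))\leqslant2t$, the Fubini theorem gives

$$
\int q_t\leqslant202kt,\qquad\int\beta_t\,dP\leqslant404kt.\tag{10}
$$

The concave function $\ell_j=\log p_j$ lies below its tangents. Integrating this inequality over a tail, we get $|\ell_j'|\leqslant p_j/u_j$ inside the support, for both one-sided derivatives.

Call $j$ *regular at* $x$ if $u_j(x)\geqslant100t$. The function $u_j$ differs from $u_j(x)$ by at most $t$ on $\mathbb B_t(x)$. So for regular $j$

$$
u_j(y)\geqslant99t,\qquad|\ell_j(y)-\ell_j(x)|\leqslant1/99,\qquad y\in\mathbb B_t(x),\tag{11}
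$$

while the sum of the other components is at most $q_t$ on $\mathbb B_t(x)$.

For $p(x)>0$, put

$$
\eta(x,t)=\min\Big\{1,\Big|\frac{P(W(x,t/p(x)))}t-1\Big|\Big\}.
$$

**Lemma 3.** *For every $t>0$, $\int\eta(x,t)\,dP(x)\leqslant Ckt$.*

**Proof.** By (10), we need only consider points $x$ with $\beta_t(x)\leqslant1/4$. Let $r=t/p(x)$ and $W=W(x,r)$. By (11), the intersection of either half of $W$ with $\mathbb B_t(x)$ has probability at most $e^{1/99}t/2+t/4<t$. Hence $W\subset\mathbb B_t(x)$ and

$$
\eta(x,t)\leqslant\beta_t(x)+\frac{q_t(x)}{p(x)}+\frac1t\sum_{j\ \rm regular}\Big|\int_W[p_j(y)-p_j(x)]dy\Big|.
$$

The first two terms are controlled by (10).

The function $-\ell_j'/p_j$ is nondecreasing, because its Stieltjes measure is $\gamma_j=(\ell_j'^2dy-d\ell_j')/p_j$. We have $|dp_j'|\leqslant p_j^2\gamma_j$. Also, $|\ell_j'|/p_j\leqslant1/u_j$ implies $\gamma_j\{u_j\geqslant99t\}\leqslant2/(99t)$. The linear term of the Taylor expansion integrates to zero over $W$. So for regular $j$, by (11),

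$$
\frac1t\Big|\int_W[p_j(y)-p_j(x)]dy\Big|\leqslant\frac{2r^2p_j^2(x)}t\gamma_j(W)\leqslant2t\,\gamma_j\big(\mathbb B_t(x)\cap\{u_j\geqslant99t\}\big).
$$

By the Fubini theorem, the $P$-integral of the right-hand side is at most $2t\cdot2t\cdot2/(99t)$. Summation over $j$ completes the proof. □

Let $\nu$ be the measure $r^{-2}dx\,dr$ on $\mathbb R\times(0,1]$. Denote by $\mathcal A$ the set of pairs $(x,r)$ for which $W(x,r)$ contains a mode, and put

$$
\mathcal G=\{(x,r):\ p(x)>0,\ \eta(x,rp(x))\leqslant1/2\}.
$$

**Lemma 4.** *For every $t>0$,*

$$
\nu\{(x,r)\notin\mathcal A\cup\mathcal G:\ t/2<P(W(x,r))\leqslant t\}\leqslant Ck.
$$

**Proof.** Take such a window $W$. Every component is monotone on it. Let $y$ be an endpoint of $W$, so that $W\subset\mathbb B_t(y)$, and suppose that $\beta_t(y)\leqslant1/100$.

The components not regular at $y$ then have total mass at most $P(W)/50$ in $W$. By monotonicity, their sum at the center $x$ is at most $P(W)/(25r)$. Applying (11) to the remaining components, we obtain $0.95\leqslant rp(x)/P(W)\leqslant1.07$. This contradicts $(x,r)\notin\mathcal G$.

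Thus both endpoints belong to $E=\{\beta_t>1/100\}$, and $P(E)\leqslant Ckt$ by (10). By monotonicity again, $P(W)/r$ does not exceed the sum of the values of $p$ at the endpoints. So one endpoint $y$ satisfies $r\geqslant t/(4p(y))$. Parametrizing the window by this endpoint and by $r$, we bound the required measure by

$$
2\int_Edy\int_{t/(4p(y))}^\infty\frac{dr}{r^2}=\frac{8P(E)}t\leqslant Ck.\qquad\square
$$

### Proof of Lemma 2

For a pair $(x,r)$ write

$$
\lambda=nP(W(x,r)),\qquad\mu=nP(W(x,Rr))-\lambda,\qquad s=nrp(x).
$$

Then $\mathbf EG(x,r)=\Phi$, where $\Phi=f(\lambda)e^{-\mu}$.

*The variance.* Put $\vartheta=2/(R+1)=e^{-8/\delta}$. By Lemma 7,

$$
h^2(j)\leqslant Ck^{1-\varepsilon^2},\qquad h^2(j)\vartheta^j\leqslant C\exp\big(4\sqrt{j\log k}-8j/\delta\big)\leqslant Ck^{\delta/2}\leqslant Cn^\delta.
$$

If $W(x,Rr)$ contains no mode, all components are monotone on it. For each component, one of the two flanks of length $(R-1)r/2$ has average density at least that of the inner window. Therefore $\lambda\leqslant\vartheta(\lambda+\mu)$ and

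$$
\mathbf EG^2=e^{-\lambda-\mu}\sum_{j\geqslant1}h^2(j)\frac{\lambda^j}{j!}\leqslant Cn^\delta(\lambda+\mu).
$$

The other points $x$ form a set of length at most $lRr$, and there we use $\mathbf EG^2\leqslant Ck^{1-\varepsilon^2}$.

For a process $Z(x)$ whose values at distance greater than $Rr$ are independent,

$$
\mathbf{Var}\Big[\frac1r\int Z\Big]\leqslant\frac{2R}r\int\mathbf EZ^2.
$$

Let $T_r=r^{-1}\int(G-N)dx$. Since $\int(\lambda+\mu)dx=nRr$ and $r^{-1}\int N\,dx$ has variance $n$, we get

$$
\mathbf{Var}\,T_r\leqslant C(k^{2-\varepsilon^2}+n^{1+\delta})\leqslant Ck^{2-2c}
$$

with some $c\in(0,1/2)$.

For small $r$ we use $(G-N)^2\leqslant CkN(x,Rr)[N(x,Rr)-1]$. The right-hand side has mean $Ck(\lambda+\mu)^2$, so $\mathbf{Var}\,T_r\leqslant Ckn^2Mr$. The same bound for $|G-N|$ justifies taking the expectation under the integral below. By the Minkowski inequality,

$$
\mathbf{Var}^{1/2}\widetilde H_a\leqslant Ck^{1-c}\log(Mn)/n=o(\rho_n(k)).
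$$

*A formula for the bias.* For $p(x)>0$,

$$
\int_0^1[f_*(s)-s]\frac{dr}{r^2}=np(x)\Big[c_*-\log(np(x))-\int_{np(x)}^\infty\frac{f_*(u)}{u^2}du\Big].
$$

As $|f_*(u)|\leqslant C\sqrt u$, the last term contributes $O(\sqrt n)$ after integration in $x$. Since $\int\lambda\,dx=\int s\,dx$, we conclude that

$$
n[\mathbf E\widetilde H_a-H(p)]=\int[\Phi-f_*(s)]\,d\nu+O(\sqrt n).\tag{12}
$$

By (3), $\sqrt n=o(k/\tau^2)$.

*Unimodal components.* The numbers $z=\tau^2s$, $z_1=\tau^2\lambda$ and $z_2=\tau^2\mu/(R-1)$ lie between $z_\pm=\tau^2nrp^\pm_{Rr}(x)$. Let $v(z)=z/(1+z)$. By (7),

$$
\tau^2|\Phi-f_*(s)|\leqslant C|v(z_1)-v(z)|+C\frac{\min\{1,|z_2-z|\}}{(1+z)^2}\leqslant C[v(z_+)-v(z_-)].
$$

By Lemma 1 and (5), the $\nu$-integral of the right-hand side is at most $Ck[\log(\tau^2nM/k)+3]\leqslant Ck\Lambda$. This proves (8).

*Log-concave components.* We split the integral in (12) as

$$
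\int[\Phi\mathbf 1_{\mathcal G}-f_*(s)]\,d\nu+\int_{(\mathcal A\cup\mathcal G)^c}\Phi\,d\nu+\int_{\mathcal A\setminus\mathcal G}\Phi\,d\nu.\tag{13}
$$

Put $t=rp(x)=s/n$. On $\mathcal G$ we have $|\lambda-s|=s\eta(x,t)\leqslant s/2$ and

$$
|e^{-\mu}-e^{-(R-1)s}|\leqslant(1+Rs)\eta(x,Rt)+s\eta(x,t).
$$

Outside $\mathcal G$, either $\eta(x,t)>1/2$, or $p(x)=0$ and the first integrand vanishes. So (7) gives, whenever $p(x)>0$,

$$
|\Phi\mathbf 1_{\mathcal G}-f_*(s)|\leqslant\frac{Cs}{(1+\tau^2s)^2}[\eta(x,t)+\eta(x,Rt)].
$$

In the variables $(x,t)$ we have $d\nu=t^{-2}dP(x)\,dt$. By Lemma 3, the first term in (13) is bounded in absolute value by

$$
Ck\int_0^\infty\frac{n\,dt}{(1+\tau^2nt)^2}=\frac{Ck}{\tau^2}.
$$

For the second term we apply Lemma 4 with $t=2^i/(n\tau^2)$, $i\in\mathbb Z$. By (7), its absolute value is at most

$$
\frac{Ck}{\tau^2}\sum_{i\in\mathbb Z}\ \sup_{2^{i-1}<z\leqslant2^i}|\varphi(z)|\leqslant\frac{Ck}{\tau^2}.
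$$

Consider the third term. The section of $\mathcal A$ at a given $r$ has length at most $\min\{lr,1+r\}$. Since $|\Phi|\leqslant CnMr$, the scales $r\leqslant1/(\tau^2nM)$ contribute $O(k/\tau^2)$. By (5) and (3), the rest of $\mathcal A$ has $\nu$-measure at most $(1+o(1))l\Lambda$. Finally, $\tau^2\Phi$ lies in the interval $[\min\varphi_a,\max\varphi_a]$, which contains 0. As $\Lambda\to\infty$, this proves (9). □

## 4. Bounding the risk from below

We now show that the constants 1 and $\pi/2$ in Theorem 2 cannot be improved.

**Theorem 3.** *Under (3), any sequence of estimators $\widetilde H$ satisfies*

$$
\liminf_{n\to\infty}\frac{\mathcal R(\widetilde H,\mathcal L_{k,M})}{\rho_n(k)}\geqslant1,\qquad\liminf_{n\to\infty}\max_{k\leqslant l\leqslant8k}\frac{\mathcal R(\widetilde H,\mathcal L_{l,M})}{\rho_n(l)}\geqslant\frac\pi2.
$$

The idea is that a narrow peak which produces only one observation cannot be told from a flat background. We construct two populations of peaks with different total masses but almost the same numbers of clusters of each size $j\geqslant2$. The background then hides the difference in the numbers of single points.

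Fix $a\in\{0,1/2\}$ and a small $\varepsilon>0$. In this section

$$
\tau^2=\frac{4\log k}{1-4\varepsilon},\qquad\lambda_i=\frac{\pi^2(i^2-a^2)}{\tau^2},\qquad\omega_i=\frac{i^2\chi(\varepsilon\pi i)e^{-2\varepsilon\lambda_i}}{(i^2-a^2)^2},\qquad i\geqslant1.
$$

For $\theta\in\{0,1\}$, let $\sigma_\theta$ be the sum of the measure $\tau^{-2}e^{-\varepsilon\lambda}d\lambda$ on $(0,\infty)$ and of the masses $\omega_i$ at the points $\lambda_i$ with $i\equiv\theta\pmod2$. Denote

$$
c_j^\theta=\int e^{-\lambda}\frac{\lambda^j}{j!}\,d\sigma_\theta,\qquad\bar\lambda_\theta=\int\lambda\,d\sigma_\theta,\qquad S_\theta=\sum_{i\geqslant1,\ i\equiv\theta}\frac{i^2}{(i^2-a^2)^2}.
$$

The total mass of $\sigma_\theta$ is at most $S_\theta+o(1)$. Moreover,

$$
\int e^{\varepsilon\lambda/2}d\sigma_\theta\leqslant C,\qquad\bar\lambda_\theta\asymp\tau^{-2},\qquad c_j^\theta\geqslant\tau^{-2}(1+\varepsilon)^{-j-1}.\tag{14}
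$$

We choose numbers $\kappa,k_0,k_1$ as follows.

- If $a=0$, then $S_0<S_1=\pi^2/8$. Put $\kappa=k/[(1+\varepsilon)S_1]$ and $k_0=k_1=k$.
- If $a=1/2$, partial fractions give $S_0+S_1=\pi^2/4$. The first terms of the two sums show that $1<S_1/S_0<8$. Put $\kappa=k/[(1+\varepsilon)S_0]$, $k_0=k$ and $k_1=\lceil kS_1/S_0\rceil$.

Let $w=\log^2n/(nM)$ and $n_1=n+n^{2/3}$. By (3), $kw=e^{-\Lambda}\log^2n\to0$. Let $g$ be the convolution of the uniform densities on $[1/2,3/4]$ and $[0,w]$. It is log-concave and bounded by 4.

Under the hypothesis $\theta$, draw a Poisson process of pairs $(\lambda,\xi)$ with intensity $\kappa\sigma_\theta\otimes\mathrm{Unif}[1/2,3/4]$, and set

$$
I(x)=2n_1\mathbf 1_{[0,1/2)}(x)+b_\theta g(x)+\sum_{(\lambda,\xi)}\frac\lambda w\mathbf 1_{[\xi,\xi+w]}(x),\qquad p=\frac I{\int I},
$$

where $b_\theta=\kappa(\bar\lambda_0+\bar\lambda_1-c_1^\theta)$. Since $c_1^\theta\leqslant\bar\lambda_\theta$, we have $b_\theta\asymp k/\tau^2=o(n)$. Given $I$, we observe a Poisson process with intensity $I$. Let $\mathbf Q_\theta$ be its unconditional law. For the marking theorem and the Mecke formula used below, see [11].

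**Lemma 5.** *The total variation distance between $\mathbf Q_0$ and $\mathbf Q_1$ tends to 0.*

**Proof.** By the marking theorem, the peaks that produce exactly $j$ points form independent Poisson processes for $j=1,2,\dots$. Their numbers have means $\kappa c_j^\theta$. Given these numbers, the law of the points does not depend on $\theta$.

The points coming from peaks with $j=1$ and from $b_\theta g$ together form a Poisson process with intensity $\kappa(\bar\lambda_0+\bar\lambda_1)g$. This is the same under both hypotheses. So it suffices to compare the independent Poisson counts with $j\geqslant2$. By (14) and Lemma 8, the squared Hellinger distance between their joint laws is at most

$$
\kappa\sum_{j\geqslant2}\frac{(c_j^1-c_j^0)^2}{c_j^0}\leqslant C\tau^4e^{-\varepsilon\tau^2/8}\to0.\qquad\square
$$

**Lemma 6.** *Under the hypothesis $\theta$, $p\in\mathcal L_{k_\theta,M}$ with probability tending to 1. There is a nonrandom $H_*$, the same for both hypotheses, such that*

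$$
H(p)=H_\theta+o_{\mathbf P}(\rho_n(k)),\qquad\text{where}\quad H_\theta=H_*-\kappa\bar\lambda_\theta\Lambda/n.
$$

**Proof.** The number of peaks is Poisson with mean at most $k_\theta/(1+\varepsilon)+o(k)$. So it is at most $k_\theta-2$ with probability tending to 1.

The function $L(x)=\sum\lambda\mathbf 1_{[\xi,\xi+w]}(x)$ attains its maximum at one of the points $\xi$. By the Mecke formula and (14),

$$
\mathbf E\sum_{(\lambda,\xi)}e^{\varepsilon L(\xi)/2}\leqslant C\kappa e^{C\kappa w}\leqslant Ck.
$$

Hence $\max L\leqslant\frac12\log^2n$ with probability tending to 1. In that case $I\leqslant4b_\theta+nM/2\leqslant nM$ on $[1/2,1]$. Also $p\leqslant2$ on $[0,1/2)$, and $p$ vanishes outside $[0,1]$. This proves the first assertion.

The total mass of the peaks is $Y=\kappa\bar\lambda_\theta+O_{\mathbf P}(\sqrt k)$. Put $Z=b_\theta+Y$. Then

$$
\mathbf EZ=\kappa\Big(\bar\lambda_0+\bar\lambda_1+\sum_{j\geqslant2}jc_j^\theta\Big).
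$$

By Lemma 8, $Z=z_*+O_{\mathbf P}(\sqrt k)$, where $z_*\asymp k/\tau^2$ does not depend on $\theta$.

Let $U$ be the union of the supports of the peaks, and $V=[1/2,1]\setminus U$. Write $I(A)=\int_AI$. With probability tending to 1, we have $|U|\leqslant8kw$, $I(U)=Y+o(k/\tau^2)$, and $I(U)\asymp I(V)\asymp k/\tau^2$. For $A=U$ and $A=V$, the Jensen inequality gives

$$
\log\frac{I(A)}{|A|}\leqslant\frac1{I(A)}\int_AI\log I\leqslant\log\sup_AI.
$$

For $A=U$, both bounds equal $\log k+\Lambda+O(\log\log n)$. For $A=V$, both equal $\log k+O(\log\log n)$. So by (3),

$$
\int_{1/2}^1I\log I=Z\log k+\kappa\bar\lambda_\theta\Lambda+o_{\mathbf P}(k\Lambda/\tau^2).
$$

Since $\int I=n_1+Z=n(1+o_{\mathbf P}(1))$, it follows that

$$
H(p)=\Big[\log(n_1+Z)-\frac{n_1\log(2n_1)+Z\log k}{n_1+Z}\Big]-\frac{\kappa\bar\lambda_\theta\Lambda}n+o_{\mathbf P}(\rho_n(k)).
$$

The expression in brackets has derivative $O(\log n/n)$ in $Z$. Replacing $Z$ by $z_*$ changes it by $O_{\mathbf P}(\sqrt k\log n/n)=o_{\mathbf P}(\rho_n(k))$, and the resulting value is $H_*$. □

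**Proof of Theorem 3.** By dominated convergence,

$$
\frac{\tau^2}{\pi^2}(\bar\lambda_1-\bar\lambda_0)\to D_\varepsilon=\sum_{i\geqslant1}(-1)^{i-1}\Big[1+\frac{a^2}{i^2-a^2}\Big]\chi(\varepsilon\pi i).
$$

The Fourier transform of $\chi$ vanishes outside $[-1,1]$. So Poisson summation gives $\sum_{i\in\mathbb Z}(-1)^i\chi(\varepsilon\pi i)=0$. Hence $D_\varepsilon=1/2$ for $a=0$. For $a=1/2$, as $\varepsilon\to0$,

$$
D_\varepsilon\to\frac12+\frac14\sum_{i\geqslant1}\frac{(-1)^{i-1}}{i^2-1/4}=\frac12+\frac{\pi-2}4=\frac\pi4.
$$

Put $d=H_0-H_1=(1+o(1))\kappa\pi^2D_\varepsilon\Lambda/(n\tau^2)$. It has order $\rho_n(k)$.

Apply $\widetilde H$ to $n$ points drawn at random without replacement from the observed process, and call the result $H'$. If there are fewer than $n$ points, which has probability $o(1)$, put $H'=0$. Otherwise the selected points are, given $I$, independent with density $p$. By Lemma 6,

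$$
\mathbf E_{\mathbf Q_\theta}\min\{|H'-H_\theta|,d\}\leqslant\mathcal R(\widetilde H,\mathcal L_{k_\theta,M})+o(d).
$$

The two truncated losses always sum to at least $d$. So Lemma 5 yields

$$
\mathcal R(\widetilde H,\mathcal L_{k_0,M})+\mathcal R(\widetilde H,\mathcal L_{k_1,M})\geqslant(1-o(1))d.
$$

For both values of $a$ we have $\kappa\pi^2=(4+o(1))(k_0+k_1)/(1+\varepsilon)$. Therefore

$$
d=(1+o(1))\,2D_\varepsilon\frac{1-4\varepsilon}{1+\varepsilon}\big[\rho_n(k_0)+\rho_n(k_1)\big].
$$

Letting $\varepsilon\to0$, we obtain the first assertion from $a=0$ and the second from $a=1/2$. □

Theorems 1–3 combine into the main result of the paper.

**Theorem 4.** *Assume that $M\geqslant2$ and*

- *$n^{1/2+\delta}\leqslant k=o(n\log n)$ for some $\delta>0$;*
- *$\log(Mn/k)/\log\log n\to\infty$.*

*Then, the infima being taken over all estimators based on $X_1,\dots,X_n$,*

$$
\inf_{\widetilde H}\mathcal R(\widetilde H,\mathcal L_{k,M})=(1+o(1))\frac{k\log(Mn/k)}{2n\log k},\qquad\inf_{\widetilde H}\mathcal R(\widetilde H,\mathcal U_{k,M})\asymp\frac{k\log(Mn/k)}{n\log k},
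$$

*and*

$$
\lim_{n\to\infty}\inf_{\widetilde H}\max_{k\leqslant l\leqslant8k}\frac{\mathcal R(\widetilde H,\mathcal L_{l,M})}{\rho_n(l)}=\frac\pi2.
$$

*If also $k=o(n)$, then $\mathcal R(\widehat H_m,\mathcal L_{k,M})$ is $(2m+o(1))\log k$ times the minimax risk.*

## 5. Examples

**1. A fixed bound on the density.** Let $M\geqslant2$ be fixed. By Theorem 1, the bias of $\widehat H_m$ is $o(n^{-1/2})$ uniformly over $\mathcal L_{k,M}$, or over $\mathcal U_{k,M}$, if and only if $k=o(\sqrt n/\log n)$. This is the range in which the centering used in [5] remains accurate at the scale of the Gaussian limit.

For $k\sim n^\gamma$ with $1/2<\gamma<1$, we get

$$
\mathcal R(\widehat H_m,\mathcal L_{k,M})\sim m(1-\gamma)n^{\gamma-1}\log n,\qquad\inf_{\widetilde H}\mathcal R(\widetilde H,\mathcal L_{k,M})\sim\frac{1-\gamma}{2\gamma}n^{\gamma-1}.
$$

**2. More components than observations.** If $M=k^c$ and $n\sim\beta k$ with fixed $c,\beta>0$, the minimax risk over $\mathcal L_{k,M}$ tends to $c/(2\beta)$.

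If $M=\exp\sqrt{\log n}$ and $k\sim n\log^{1/4}n$, it is equivalent to $\frac12\log^{-1/4}n$. In this case the entropy is estimated consistently although only a vanishing fraction of the components can appear in the sample.

**3. Gaussian mixtures.** Every mixture of $k$ Gaussian densities with means in $[0,1]$ and standard deviations in $[1/M,1]$ belongs to $\mathcal L_{k,M}$. So, under (3), Theorem 2 applies with no separation of the means and no lower bound on the weights. The lower bound is not claimed for this subclass.

## 6. Appendix

Here we prove two estimates for entire functions. Both use the inequality $|\chi(z)|\leqslant C\min\{1,|z|^{-4}\}e^{|\operatorname{Im}z|}$.

**Lemma 7.** *In the notation of Section 3,*

$$
h^2(j)\leqslant C\min\big\{k^{1-\varepsilon^2},\exp(4\sqrt{j\log k})\big\},\qquad j\geqslant1.
$$

**Proof.** Let $y=|\operatorname{Im}\sqrt z|$, so that $2y^2=|z|-\operatorname{Re}z$. This quantity does not increase when a positive number is added to $z$. Hence $|\varphi_a(\tau^2z)|\leqslant4e^{\tau y}$ for both values of $a$.

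Put $\tau_1=(1+\varepsilon)\tau=2(1-\varepsilon^2)\sqrt{\log k}$. On the circle $|z|=j$ we have $y\leqslant\sqrt j$ and

$$
|e^zf(z)|\leqslant Cj^{-2}\exp(j-2y^2+\tau_1y)\leqslant Cj^{-2}e^j\exp\min\{\tau_1^2/8,\tau_1\sqrt j\}.
$$

It remains to apply the Cauchy inequality and $j!\leqslant e\sqrt j\,(j/e)^j$. □

**Lemma 8.** *In the notation of Section 4,*

$$
|c_j^1-c_j^0|\leqslant C\tau(1+\varepsilon)^{-j}k^{-1/2}e^{-\varepsilon\tau^2/16},\qquad j\geqslant2.
$$

**Proof.** Put $z=\zeta^2-a^2\pi^2/\tau^2$ and consider the even entire function

$$
K_j(\zeta)=\frac{\zeta^2z^{j-2}}{j!}e^{-(1+2\varepsilon)z}\chi(\varepsilon\tau\zeta).
$$

Since $K_j(0)=0$,

$$
c_j^1-c_j^0=-\frac{\pi^2}{2\tau^2}\sum_{l\in\mathbb Z}(-1)^lK_j(l\pi/\tau).
$$

The series is the sum of the residues of $\tau K_j(\zeta)/\sin(\tau\zeta)$.

Let $x=\operatorname{Re}\zeta$ and $y=|\operatorname{Im}\zeta|$. We have $|z|^{j-2}/j!\leqslant(1+\varepsilon)^{2-j}e^{(1+\varepsilon)|z|}$, together with $|z|\leqslant x^2+y^2+C$ and $\operatorname{Re}z\geqslant x^2-y^2-C$. Hence

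$$
|K_j(\zeta)|\leqslant C(1+\varepsilon)^{-j}(x^2+y^2)\exp\big[-\varepsilon x^2+(2+3\varepsilon)y^2+\varepsilon\tau y\big].
$$

The decay in $x$ allows us to compute the sum of residues by integrating along the lines $\operatorname{Im}\zeta=\pm\tau/4$. On these lines $|\sin(\tau\zeta)|\geqslant\sinh(\tau^2/4)$. This gives

$$
|c_j^1-c_j^0|\leqslant C\tau(1+\varepsilon)^{-j}\exp[-(2-7\varepsilon)\tau^2/16].
$$

Since $(2-8\varepsilon)\tau^2/16=\frac12\log k$, the lemma follows. □
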